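# Local or Distributed: To What Extent Can the Granularity of Subspace Matches Be Computed

Claude

*Autonomous unpublished manuscript*

## Abstract

Two neural networks may share their representations in small groups of neurons, or only in large ones. In the subspace match model of Wang et al. (2018), this is read from the sizes of the simple matches. These can be listed efficiently under two assumptions, strong linear independence and stability. We show that if either assumption is dropped, even a very crude form of the question becomes intractable.

For every $\delta>0$, it is W[1]-hard under randomized reductions to tell whether two layers with $n$ neurons contain $n^{1-\delta}$ disjoint matches of size at most $k$, or no non-empty match of size at most $n^{1-\delta}$. Here $k$ is the parameter and does not grow with $n$. The result holds for orthogonal 0/1 activations at every fixed rational tolerance in $(0,1)$. For general activations, it holds even if the small matches are exact and the alternative excludes small matches with relative error $0.99$.

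Two algorithms mark the limits of this lower bound. The problem is fixed-parameter tractable if $n^{1-\delta}$ is replaced by $n^{1-1/k}$. It is also fixed-parameter tractable if strong linear independence is combined with any fixed slack in the tolerance.

## 1 Introduction

Networks with the same architecture often reach the same accuracy from different initializations, and one would like to know what their hidden layers have in common. Part of this question concerns granularity (Li et al., 2016). Does a handful of neurons in one network carry the same information as a handful in the other? Or does the agreement appear only when a large part of each layer is taken together?

Wang et al. (2018) made the question precise. Two sets of neurons *match* if each neuron lies close to the span of the other set, and every match is a union of *simple* matches. They list all simple matches in polynomial time under strong linear independence and stability. They also show that the number of simple matches can be superpolynomial when either assumption fails. In experiments they sample simple matches by randomized deletion, find few small ones, and conclude that small groups of neurons rarely learn the same thing. Later discussions concern the merits of the model as a similarity measure (Johnson, 2019; Kornblith et al., 2019).

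A large number of simple matches prevents us from listing them, but the question of granularity needs no list. It would suffice to find one small match, or to estimate the smallest size roughly. We show that this too is intractable. Matches of *constant* size can be abundant while no efficient algorithm finds a match of size below $n^{1-\delta}$.

The closest earlier lower bounds concern minimum satisfying assignments of monotone circuits. That problem is NP-hard to approximate within $2^{\log^{1-o(1)}n}$ (Dinur and Safra, 2004), and is hard within a polynomial factor under an average-case conjecture (Charikar et al., 2016; see also Chlamtáč et al., 2023). Marx (2013) used hashing to exclude every fixed-parameter approximation ratio that depends only on the optimum, and Guruswami et al. (2026) study the parameterized problem further at bounded depth. These works count only the true inputs, so the number of gates that certify a solution is free to grow with $n$. In a match every gate costs a neuron, and the whole certificate must have size independent of $n$. A gap between a function of the parameter and a power of $n$ also appears in Lin's (2018) work on bicliques, where the exponent tends to zero as the parameter grows. Our exponent is any constant below one.

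Our reduction stores a candidate clique as a word of short hash values, of which at most two are opened at a time. An opened entry can be sealed again with any of a constant number of hash functions. We show that every small family of words closed under these moves reveals a clique. The construction draws on several known ideas: the existential pebble game (Kolaitis and Vardi, 2000), hashing a solution as in Marx (2013), unique neighbors in random expanders (Sipser and Spielman, 1996), and gap amplification by self-composition and dispersers (Alekhnovich et al., 2001; Umans, 1999).

We make three contributions.

1. We prove that size $k$ cannot be efficiently distinguished from size $n^{1-\delta}$, under a standard hypothesis, if either assumption of Wang et al. is dropped.
2. We find a match of size at most $m$ with $(9n/m)^k$ calls to their maximum match algorithm, whenever one of size $k$ exists. Unconditionally, the exponent is optimal up to a constant factor among methods that use only such calls.
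3. We give a fixed-parameter algorithm for small matches under strong linear independence and a slack in the tolerance.

Section 2 fixes the model, Section 3 presents the lower bound, and Section 4 presents the algorithms. Section 5 lists the remaining questions. The proofs are in Appendices A and B.

## 2 Preliminaries

Let $\mathcal X$ and $\mathcal Y$ be two layers with $n=|\mathcal X|+|\mathcal Y|$ neurons in total. Each neuron $v$ has a non-zero activation vector $\mathbf z_v\in\mathbb R^d$, which lists its outputs on $d$ inputs. We write $\mathbf z_X=\{\mathbf z_x:x\in X\}$. Algorithms receive rational vectors, and $L$ denotes the bit length of the input.

**Definition 1 (Match; Wang et al., 2018).** Let $\epsilon\in[0,1)$. A pair $X\subseteq\mathcal X$, $Y\subseteq\mathcal Y$ is an *$\epsilon$-match* if

1. $\operatorname{dist}(\mathbf z_x,\operatorname{span}\mathbf z_Y)\le\epsilon|\mathbf z_x|$ for all $x\in X$;
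2. $\operatorname{dist}(\mathbf z_y,\operatorname{span}\mathbf z_X)\le\epsilon|\mathbf z_y|$ for all $y\in Y$.

Its *size* is $|X|+|Y|$. A $0$-match is called *exact*.

A non-empty match is *simple* if it is not a union of smaller matches. Every non-empty match contains a simple one. Every pair $(X,Y)$ contains a unique maximum match, which is found in polynomial time by deleting neurons that violate their condition until none is left. Following Wang et al., we call this procedure `max_match`.

Their two assumptions are as follows. A layer satisfies *$\theta$-strong linear independence*, for $\theta\in(0,\pi/2]$, if the spans of any two disjoint non-empty sets of its neurons make an angle of at least $\theta$. The layers satisfy *$(\epsilon,\lambda)$-stability*, for $\lambda>1$, if the distance from a vector $\mathbf z_v$ to the span of a subset of the other layer never lies in $(\epsilon|\mathbf z_v|,\lambda\epsilon|\mathbf z_v|]$.

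**Definition 2 (Granularity Problem).** Fix rationals $\delta\in(0,1)$ and $0\le\epsilon\le\epsilon'<1$. In $\mathrm{Gran}(\delta,\epsilon,\epsilon')$ we are given two layers and an integer $k\le n^{1-\delta}$, and must distinguish two cases.

- **Local:** there are at least $n^{1-\delta}$ pairwise disjoint non-empty $\epsilon$-matches, each of size at most $k$.
- **Distributed:** every non-empty $\epsilon'$-match has size greater than $n^{1-\delta}$.

Replacing "match" by "simple match" changes neither case.

We use two facts about deciding whether an $N$-vertex graph has a $t$-clique. The problem is W[1]-complete with parameter $t$ (Downey and Fellows, 1995). Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $f(t)N^{o(t)}$ for computable $f$ (Chen et al., 2006). The same reduction excludes bounded-error algorithms under randomized ETH.

## 3 A Lower Bound for Subspace Match

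Our main result is the following.

**Theorem 3 (Granularity Theorem).** *For every rational $\delta\in(0,1)$, the following problems are W[1]-hard with parameter $k$, under randomized reductions with one-sided error.*

1. *$\mathrm{Gran}(\delta,0,\epsilon')$ for every rational $\epsilon'\in[0,1)$, with non-negative integer activations.*
2. *$\mathrm{Gran}(\delta,\epsilon,\epsilon)$ for every rational $\epsilon\in(0,1)$, with 0/1 activation vectors that are pairwise orthogonal within each layer.*

*This holds even when $|\mathcal X|=|\mathcal Y|$ and the entire pair $(\mathcal X,\mathcal Y)$ is a match at the smaller tolerance. Under randomized ETH, neither problem has a bounded-error algorithm with running time $f(k)L^{o(\log k/\log\log k)}$ for computable $f$.*

Stability is automatic at tolerance zero, so part 1 drops only strong linear independence. Orthogonality is $\frac\pi2$-strong linear independence, so part 2 drops only stability.

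**Remark 1.** A proposed match can be checked in polynomial time. Hence it is also hard to find, in a local instance, a single non-empty match of size at most $n^{1-\delta}$ at the larger tolerance.

**Remark 2.** Any non-negative vectors are the activation vectors of a ReLU layer on the standard basis inputs. Our instances therefore come from two ReLU layers of equal width. Their maximum matching similarity, the fraction of neurons in the maximum match, is $1$ in both cases.

We first create the gap in a combinatorial setting, and then transfer it to exact and approximate matches.

### 3.1 Structure of Closed Sets

**Definition 4 (System).** A *system* is a finite set $U$ of nodes in which each node $u$ owns a non-empty list $C(u)$ of *clauses*. Each clause of $u$ is a subset of $U\setminus\{u\}$. A set $S\subseteq U$ is *closed* if it meets every clause of every node in $S$. The *weight* of the system is $E=\sum_u\sum_{c\in C(u)}|c|$. The system is *reduced* if no clause is empty.

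Different entries of the lists count as different clauses, even when they are equal as sets. To reduce a system, repeatedly delete a node that owns an empty clause and remove that node from all clauses. This leaves the closed sets unchanged.

Fix $\delta$ and put $a=\lceil6/\delta\rceil$. Let $G$ be a simple graph and let $t\ge2$. After adding isolated vertices, we may assume that its vertex set $V$ has $N=b^t$ elements, where $b\ge32t^4$ is a power of two. Set
$$K=2b^a,\qquad M=8b^{a+1},\qquad D=at,\qquad m=b^{aD}.$$
Draw $4t$ independent, uniformly random functions $h_1,\dots,h_{4t}:V\to\mathbb Z_M$. This is the only random step.

**Lemma 5 (Hashing Lemma).** *With probability at least $0.99$, every non-empty $W\subseteq V$ with $|W|\le K$ has an index $s$ such that $|h_s(W)|>|W|/2$.*

We call such functions *good*. Note that if $|h_s(W)|>|W|/2$, then some vertex of $W$ shares its $h_s$-value with no other vertex of $W$.

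We now define a system $\mathcal B$. A *word* $w=(w_1,\dots,w_t)$ has entries of two kinds. An *open* entry is a vertex of $V$. A *sealed* entry is a pair $(s,y)\in[4t]\times\mathbb Z_M$. The nodes of $\mathcal B$ are the words with at most two open entries, where two open entries must be adjacent in $G$. Write $w[i\leftarrow e]$ for $w$ with its $i$-th entry replaced by $e$. A node $w$ owns the following clauses.

- **Sealing.** For every open entry $w_i$ and every $s\in[4t]$, the singleton $\{w[i\leftarrow(s,h_s(w_i))]\}$.
- **Opening.** If $w$ has at most one open entry, then for every sealed entry $w_i=(s,y)$, the set of all nodes $w[i\leftarrow v]$ with $v\in V$ and $h_s(v)=y$.

A set of words *opens* a vertex if that vertex is an open entry of one of the words.

**Lemma 6 (Sealing Lemma).**

1. *If $v_1,\dots,v_t$ is a clique, then $\mathcal B$ has a non-empty closed set of at most $(4t+1)^t$ words that opens only $v_1,\dots,v_t$.*
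2. *If the functions are good and some non-empty closed set of $\mathcal B$ opens at most $K$ vertices, then $G$ has a $t$-clique.*

This separates a constant from a small power of $N$. To raise the exponent, we place copies of $\mathcal B$ on a de Bruijn graph. The new system has a *hub* for every $\mathbf c=(c_1,\dots,c_D)\in\mathbb Z_M^D$. It also has a node $(\mathbf c,g,w)$ for every hub $\mathbf c$, shift $g\in\mathbb Z_M$ and node $w$ of $\mathcal B$. The clauses are as follows.

- The hub $\mathbf c$ owns one clause, consisting of all nodes $(\mathbf c,g,w)$.
- The node $(\mathbf c,g,w)$ owns the clauses of $w$, taken within the copy $(\mathbf c,g,\cdot)$.
- For every open entry $v$ of $w$ and every $s\in[4t]$, the node $(\mathbf c,g,w)$ also owns the singleton clause containing the hub $(c_2,\dots,c_D,h_s(v)+g)$.

Add a separate directed cycle of $m+1$ nodes, each of which owns the singleton clause containing its successor. The cycle keeps the system from becoming too small. Finally, reduce the system and call the result $\mathcal A$.

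**Theorem 7 (Gap Theorem).** *The system $\mathcal A$ has more than $m$ nodes and at most $16t$ clauses per node, and its weight satisfies $4E\le m^{1+\delta}$. Put $k_0=2D(4t^2)^D(4t+1)^t$.*

1. *If $G$ has a $t$-clique, then $\mathcal A$ has $m$ pairwise disjoint non-empty closed sets of at most $k_0$ nodes each.*
2. *If $G$ has no $t$-clique and the functions are good, then every non-empty closed set of $\mathcal A$ has more than $m$ nodes.*

The bound $k_0$ depends only on $t$ and $\delta$.

### 3.2 From Closed Sets to Exact Matches

**Definition 8 (Realization).** Consider a non-empty reduced system on $U$ with weight $E$ and at most $r$ clauses per node. Two layers *realize* it at tolerances $(\epsilon,\epsilon')$ if the following hold.

1. $|\mathcal X|=|\mathcal Y|$, $|U|\le n\le4E$, and $(\mathcal X,\mathcal Y)$ is an $\epsilon$-match.
2. Every non-empty closed set $S$ yields a non-empty $\epsilon$-match of size at most $2(r+1)|S|$, and disjoint sets yield disjoint matches.
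3. Every non-empty $\epsilon'$-match is at least as large as some non-empty closed set.

Two almost parallel vectors can span a direction to which both are almost orthogonal. This gives a realization that works across the whole range of tolerances.

**Lemma 9.** *For every fixed $\epsilon'\in[0,1)$, a non-empty reduced system can be realized at tolerances $(0,\epsilon')$ in polynomial time, with non-negative integer activations.*

### 3.3 From Closed Sets to Approximate Matches

For orthogonal layers, the match condition is a threshold on a sum of squared inner products. We give each neuron a partner in the other layer that brings it just short of the threshold, and encode the clauses in the remainder.

**Lemma 10.** *For every fixed rational $\epsilon\in(0,1)$, a non-empty reduced system can be realized at tolerances $(\epsilon,\epsilon)$ in polynomial time, with 0/1 activation vectors whose supports are pairwise disjoint within each layer.*

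Theorem 3 follows by applying Lemmas 9 and 10 to $\mathcal A$.

## 4 Algorithms

We now ask how much further Theorem 3 could go. The standard device of partitioning the input into groups limits the size of the gap.

**Theorem 11.** *Let $k\le m\le n$. If there is a non-empty $\epsilon$-match of size at most $k$, then a non-empty $\epsilon$-match of size at most $m$ can be found with at most $(9n/m)^k$ calls to* `max_match`.

For $m=n^{1-1/k}$, this takes at most $9^kn$ calls. So the constant $\delta$ in Theorem 3 cannot be replaced by $1/k$, unless Clique has a randomized fixed-parameter algorithm.

Algorithms 2 and 3 of Wang et al., and the sampling procedure in their experiments, access the activations only through `max_match`. For all such methods the exponent must be linear in $k$, with no complexity assumption.

**Theorem 12.** *Let $k$ and $n$ be even, with $2\le k<2d\le n$. There is a distribution on pairs of layers with $n$ neurons in $\mathbb R^d$, almost surely having an exact match of size $k$, with the following property. Any algorithm that accesses the layers only through $q$ calls to* `max_match` *at tolerance zero outputs a non-empty exact match of size below $2d$ with probability at most $(q+1)(2d/n)^{k/2}$.*

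It remains to ask whether the two parts of Theorem 3 can be combined, with well-separated neurons and a gap in the tolerance at once. In that case the problem is tractable. The following algorithm is a branching form of orthogonal matching pursuit (Pati et al., 1993).

> **Algorithm 1:** `small_match`$(X,Y)$, with parameters $k,\epsilon,\gamma,\theta$
>
> 1. If $(X,Y)$ is an $(\epsilon+\gamma)$-match, output it and halt.
> 2. If $|X|+|Y|=k$, return.
> 3. Pick a neuron $u\in X\cup Y$ that violates its condition at tolerance $\epsilon+\gamma$.
> 4. Let $\rho$ be the unit vector along the component of $\mathbf z_u$ orthogonal to the chosen neurons of the other layer.
> 5. For each neuron $w$ of the other layer with $|\langle\rho,\mathbf z_w\rangle|\ge\frac{\gamma\sin\theta}{k}|\mathbf z_w|$, recurse with $w$ added.

We take $\epsilon$, $\gamma$ and $\sin^2\theta$ rational, so all comparisons can be made exactly after squaring.

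**Theorem 13.** *Suppose both layers satisfy $\theta$-strong linear independence, and let $0<\gamma<1-\epsilon$. If a neuron $v$ lies in an $\epsilon$-match of size at most $k$, then Algorithm 1, started from $v$ alone, outputs an $(\epsilon+\gamma)$-match of size at most $k$ containing $v$. Its running time is*
$$\Big(\frac{2k}{\gamma\sin^2\theta}\Big)^{2k}\mathrm{poly}(L).$$

If $\epsilon>0$ and the layers are also $(\epsilon,\lambda)$-stable for some $\lambda>1$, then any $\gamma\le(\lambda-1)\epsilon$ in this range makes the output an $\epsilon$-match.

## 5 Conclusion

We have located the difficulty of telling local from distributed similarity in the subspace match model:

| | Same tolerance $\epsilon>0$ | Fixed slack in the tolerance |
|---|---|---|
| Arbitrary activations | W[1]-hard | W[1]-hard |
| Strong linear independence | W[1]-hard | Fixed-parameter tractable |

Each hardness entry holds under randomized reductions, for size $k$ against size $n^{1-\delta}$. Our layers are constructed rather than trained, so the results do not show that trained networks contain hidden small matches. They show that a failed search for small matches is conclusive only with further information about the activations.

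Two questions remain. Can the reduction be made deterministic? Explicit functions as in Lemma 5 would suffice. And what is the true exponent for unrestricted algorithms at fixed $\delta$? Our bounds place its order between $\log k/\log\log k$ and $k$.

## A Omitted Proofs in Section 3

### Lemma 5 (Hashing Lemma)

*Proof.* Fix $W$ with $|W|=\ell\le K$, and fix $s$. Reveal the values of $h_s$ on $W$ one at a time. Whatever the earlier values are, the next one repeats one of them with probability at most $K/M$. The event $|h_s(W)|\le\ell/2$ requires at least $\ell/2$ repeats. A union bound over their positions bounds its probability by
$$2^\ell(K/M)^{\ell/2}=b^{-\ell/2}.$$
So all $4t$ functions fail on $W$ with probability at most $b^{-2t\ell}=N^{-2\ell}$. There are at most $N^\ell$ sets of size $\ell$. The total failure probability is therefore at most $\sum_{\ell\ge1}N^{-\ell}=1/(N-1)<0.01$. ∎

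### Lemma 6 (Sealing Lemma)

*Proof.* For part 1, take all words with at most two open entries whose $i$-th entry, for each $i$, is either $v_i$ or a pair $(s,h_s(v_i))$. These are nodes because the $v_i$ are pairwise adjacent, and there are at most $(4t+1)^t$ of them. Sealing stays within this set, and an opening clause at position $i$ is met by choosing $v_i$.

For part 2, let $S$ be the closed set. We construct vertices $v_i$ and sealed entries $\sigma_i=(s_i,h_{s_i}(v_i))$, for $i=1,\dots,t$, with two properties.

- **(a$_i$)** $S$ contains a fully sealed word beginning with $\sigma_1,\dots,\sigma_i$.
- **(b$_i$)** Suppose $w\in S$ begins with $\sigma_1,\dots,\sigma_{i-1}$, its only open entry is $w_i$, and $h_{s_i}(w_i)=h_{s_i}(v_i)$. Then $w_i=v_i$.

Property (a$_0$) holds because we can seal the open entries of any word of $S$.

Assume (a$_{i-1}$). Let $W_i$ be the set of entries $w_i$, over all words $w\in S$ that begin with $\sigma_1,\dots,\sigma_{i-1}$ and are open exactly at position $i$. The opening clause at position $i$ of the word in (a$_{i-1}$) shows that $W_i\ne\emptyset$. By hypothesis, $|W_i|\le K$.

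Since the functions are good, there are $s_i$ and $v_i\in W_i$ such that no other vertex of $W_i$ has the same $h_{s_i}$-value as $v_i$. This gives (b$_i$). Take a word that witnesses $v_i\in W_i$ and seal position $i$ with index $s_i$. The result lies in $S$, which gives (a$_i$).

By (a$_t$), the word $\sigma=(\sigma_1,\dots,\sigma_t)$ lies in $S$. Fix $i\ne j$. The opening clause of $\sigma$ at position $i$, together with (b$_i$), gives $\sigma[i\leftarrow v_i]\in S$. The opening clause of this word at position $j$ gives a vertex $u$ with
$$\sigma[i\leftarrow v_i][j\leftarrow u]\in S,\qquad h_{s_j}(u)=h_{s_j}(v_j).$$
This word is a node, so $u$ is adjacent to $v_i$. Sealing position $i$ with index $s_i$ shows that $\sigma[j\leftarrow u]\in S$, and (b$_j$) then gives $u=v_j$. Thus $v_1,\dots,v_t$ are pairwise adjacent. ∎

### Theorem 7 (Gap Theorem)

*Proof.* Reduction preserves the closed sets and the cycle, and increases neither the weight nor the number of clauses. So we may argue about the system before reduction. The cycle alone has more than $m$ nodes.

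**Weight.** A node $(\mathbf c,g,w)$ owns $t$, $9t-1$ or $16t$ clauses when $w$ has zero, one or two open entries, respectively.

Since $b\ge32t^4$, we have $4tM\le b^{a+2}$. There are at most $t^2$ choices for the set of open positions, so the number of nodes of $\mathcal B$ is at most
$$t^2N^2(4tM)^t\le b^{(a+4)t+1}.$$
Each node $(\mathbf c,g,w)$ occurs once in a hub's clause. It owns at most $16t$ singleton clauses of the sealing and hub kinds, and at most $t$ opening clauses of size at most $N$. It therefore accounts for weight at most $1+16t+tN\le b^{t+1}$.

There are $M^{D+1}\le b^{(a+2)(D+1)}$ copies of $\mathcal B$. So the weight outside the cycle is at most $b^e$, where
$$e=(a+2)(D+1)+(a+5)t+2=(a+3)D+5t+a+4\le(a+5)D.$$
The last step uses $5t\le D$ and $a+4\le D$. Including the cycle, $E\le2m^{1+5/a}$. As $m^{1/a}=b^D\ge8$, we obtain $4E\le m^{1+6/a}\le m^{1+\delta}$.

**Part 1.** Let $v_1,\dots,v_t$ be a clique and let $S_0$ be the closed set from Lemma 6. Put
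$$T=\{h_s(v_i):s\in[4t],\ i\in[t]\},$$
so that $|T|\le4t^2$. Choose a maximal set $\Gamma\subseteq\mathbb Z_M$ for which the translates $T+g$, $g\in\Gamma$, are pairwise disjoint. Maximality gives $\mathbb Z_M=\Gamma+T-T$. Hence $|\Gamma|\ge M/(16t^4)\ge2b^a$.

For $\mathbf g\in\Gamma^D$, let $P(\mathbf g)$ consist of the hubs
$$\mathbf c\in(T+g_1)\times\dots\times(T+g_D),$$
together with the nodes $(\mathbf c,g_1,w)$ for these hubs and all $w\in S_0$. The sets $P(\mathbf g)$ are pairwise disjoint, and each has at most $2(4t^2)^D(4t+1)^t$ nodes.

The clauses of its hubs, and the clauses its other nodes inherit from $\mathcal B$, are met within $P(\mathbf g)$. Each remaining clause asks for a hub $(c_2,\dots,c_D,h_s(v_i)+g_1)$, which lies in $P(g_2,\dots,g_D,g_1)$. Therefore the union of the sets $P(\mathbf g)$ over one orbit of the cyclic shift is closed, and it has at most $k_0$ nodes. Different orbits give disjoint sets. The number of orbits is at least $|\Gamma|^D/D\ge2^Dm/D\ge m$.

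**Part 2.** Let $S$ be a non-empty closed set. If $S$ meets the cycle, it contains all $m+1$ of its nodes. Assume it does not.

Suppose $S$ meets a copy $(\mathbf c,g,\cdot)$. Its part in that copy is a non-empty closed set of $\mathcal B$, which opens more than $K$ vertices by Lemma 6. Let $W$ consist of $K$ of them. Since the functions are good, some $s$ has $|h_s(W)|>K/2=b^a$. Thus $S$ contains more than $b^a$ hubs of the form $(c_2,\dots,c_D,y)$. Call these *successors* of $\mathbf c$.

It follows that $S$ contains a hub. Moreover, the clause of any hub $\mathbf c\in S$ forces $S$ to meet a copy $(\mathbf c,g,\cdot)$. So every hub in $S$ has more than $b^a$ successors in $S$.

Start at one hub of $S$ and take $D$ successor steps within $S$. There are more than $b^{aD}=m$ possible sequences of appended symbols. The final hub is exactly that sequence, so $S$ contains more than $m$ hubs. ∎

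### Lemma 9

*Proof.* Choose a positive integer $R$ with $R^2/(R^2+1)>\epsilon'$. Use one standard basis vector $\mathbf p_u$ for each node and one standard basis vector $\mathbf q_c$ for each clause. We name neurons by their activation vectors.

- $\mathcal X$ contains $\mathbf q_c$ for each clause $c$, and $\mathbf x_u=\mathbf p_u+R\sum_{c\in C(u)}\mathbf q_c$ for each node $u$.
- $\mathcal Y$ contains $\mathbf p_u$ for each node $u$, and $\mathbf y_{c,w}=R\mathbf p_w+\mathbf q_c$ for each clause $c$ and each $w\in c$.

In a reduced system, the number of clauses lies between $|U|$ and $E$. So $|\mathcal X|\le|\mathcal Y|=|U|+E\le2E$. Add copies of one neuron of $\mathcal X$ until the widths agree. Both layers span the whole space, since no clause is empty. This proves condition 1 of Definition 8.

Let $S$ be closed. For each $u\in S$, take $\mathbf x_u$ and $\mathbf p_u$. For each clause $c$ of such a node, take $\mathbf q_c$ and one vector $\mathbf y_{c,w}$ with $w\in c\cap S$. Both sides span
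$$\operatorname{span}\{\mathbf p_u,\mathbf q_c:u\in S,\ c\in C(u)\}.$$
This is an exact match of size at most $2(r+1)|S|$, and disjoint closed sets use disjoint neurons. This proves condition 2.

Now let $(X,Y)$ be a non-empty $\epsilon'$-match. Both sides are non-empty, because $\epsilon'<1$ and all vectors are non-zero. Let $S$ be the set of nodes $u$ such that $\mathbf x_u$ and all $\mathbf q_c$ with $c\in C(u)$ occur in $X$. Then $|S|\le|X|$.

We claim that if $Y$ contains $\mathbf p_w$ or some $\mathbf y_{c,w}$, then $w\in S$. Suppose $w\notin S$. If $\mathbf x_w$ does not occur in $X$, put $\nu=R\mathbf p_w$. Otherwise some $\mathbf q_{c'}$ with $c'\in C(w)$ does not occur in $X$, and we put $\nu=R\mathbf p_w-\mathbf q_{c'}$. In both cases $\nu$ is orthogonal to every vector of $X$.

A clause that contains $w$ is not owned by $w$. Hence every $\mathbf y$ equal to $\mathbf p_w$ or to some $\mathbf y_{c,w}$ satisfies
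$$\frac{\operatorname{dist}(\mathbf y,\operatorname{span}\mathbf z_X)}{|\mathbf y|}\ge\frac{\langle\mathbf y,\nu\rangle}{|\mathbf y||\nu|}\ge\frac{R^2}{R^2+1}>\epsilon'.$$
So $\mathbf y\notin Y$, which proves the claim. As $Y\neq\emptyset$, it follows that $S\ne\emptyset$.

Finally, let $u\in S$ and $c\in C(u)$. The vector $\mathbf q_c$ occurs in $X$, so it is not orthogonal to all of $Y$. Thus $Y$ contains some $\mathbf y_{c,w}$, and the claim gives $w\in c\cap S$. So $S$ is closed, which proves condition 3. ∎

### Lemma 10

*Proof.* Let $I$ be the set of all nodes and clauses, so $|U|\le|I|\le2E$. Put $R=E+1$. Define symmetric weights on $I$ as follows: $\omega_{uc}=R$ if $u$ owns $c$, $\omega_{uc}=1$ if $u\in c$, and all other weights are zero. Define thresholds
$$\beta_u=R^2|C(u)|,\qquad\beta_c=R^2+1.$$
Call $J\subseteq I$ *supported* if $\sum_{j\in J}\omega_{ij}^2\ge\beta_i$ for every $i\in J$.

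The unit weights at any element sum to at most $E<R^2$. So a node reaches its threshold exactly when all its clauses are in $J$. A clause reaches its threshold exactly when its owner and at least one of its members are in $J$. The supported sets are therefore precisely the sets
$$S\cup\bigcup_{u\in S}C(u)\quad\text{with }S\text{ closed}.\tag{1}$$
In particular $I$ is supported, since $U$ is closed in a reduced system.

Put
$$\tau=1-\epsilon^2,\qquad\Omega=\max_i\sum_j\omega_{ij}^2,\qquad z=\Big\lceil\frac{6\Omega}{\epsilon^2\tau}\Big\rceil.$$
Then $\beta_i\le\Omega$ and $4z^2\Omega<\tau z^4$. Define a symmetric integer matrix by
$$A_{ii}=\Big\lceil\sqrt{\tau z^4-4z^2\beta_i}\,\Big\rceil,\qquad A_{ij}=2z\,\omega_{ij}\quad(i\ne j).$$
Rounding up increases the square by less than $2z^2+1\le4z^2$, so
$$\tau z^4-4z^2\beta_i\le A_{ii}^2<\tau z^4-4z^2(\beta_i-1).\tag{2}$$
Each row sum of $A$ is at most $\sqrt\tau z^2+1+2z\Omega\le(1-\epsilon^2/2)z^2+3z\Omega\le z^2$.

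Create neurons $x_i$ and $y_i$ for $i\in I$. For every ordered pair $(i,j)$, create $A_{ij}$ coordinates on which $x_i$ and $y_j$ equal $1$ and all other neurons equal $0$. Then give each neuron private coordinates with value $1$ until its support has size exactly $z^2$. The construction takes polynomial time. Supports within each layer are disjoint, and $\langle\mathbf z_{x_i},\mathbf z_{y_j}\rangle=A_{ij}$.

By orthogonality, the squared distance from $\mathbf z_{x_i}$ to $\operatorname{span}\mathbf z_Y$ is $z^2-z^{-2}\sum_{j:y_j\in Y}A_{ij}^2$. So $x_i$ satisfies its match condition if and only if
$$\sum_{j:\,y_j\in Y}A_{ij}^2\ge\tau z^4.\tag{3}$$
The same holds with the layers exchanged.

The off-diagonal terms in (3) total at most $4z^2\Omega<\tau z^4$. Hence a match contains $x_i$ if and only if it contains $y_i$, and so it has the form $(\{x_i\}_{i\in J},\{y_i\}_{i\in J})$. For such a pair and $i\in J$, inequality (2) and the integrality of the weights show that (3) is equivalent to $\sum_{j\in J}\omega_{ij}^2\ge\beta_i$.

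Thus the matches correspond exactly to the supported sets $J$, and have size $2|J|$. All three conditions of Definition 8 now follow from (1). ∎

### Theorem 3 (Granularity Theorem)

*Proof.* Let $(G,t)$ be an instance of Clique with $N_0$ vertices and $t\ge2$. Put $k=2(16t+1)k_0$, which depends only on $t$ and $\delta$. Let $b$ be the least power of two that is at least
$$\max\{N_0^{1/t},\ 32t^4,\ k^{1/(1-\delta)}\}.$$
Then $N=b^t\le F(t)N_0$ for a computable function $F$.

Build $\mathcal A$ and realize it by Lemma 9 for part 1, or by Lemma 10 for part 2. This takes time polynomial in $m=N^{a^2}$. So the running time and the output length are at most $F'(t)N_0^{O(1)}$, where $F'$ is computable and the exponent does not depend on $t$.

By Theorem 7 and Definition 8, $b\le m<n\le m^{1+\delta}$. It follows that
$$k\le n^{1-\delta}\le m.$$
If $G$ has a $t$-clique, then for every choice of the hash functions there are $m$ disjoint non-empty matches of size at most $k$. The instance is then local. If $G$ has no $t$-clique, then with probability at least $0.99$ every non-empty match at the larger tolerance has size greater than $m$. The instance is then distributed. This proves W[1]-hardness. Equal widths and the match of the entire layers are part of Definition 8.

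For fixed $\delta$ we have $\log k=\Theta(t\log t)$, so $\log k/\log\log k=\Theta(t)$. An algorithm with running time $f(k)L^{o(\log k/\log\log k)}$ would therefore decide Clique with bounded error in time $f'(t)N_0^{o(t)}$. This contradicts randomized ETH. ∎

## B Omitted Proofs in Section 4

### Theorem 11

*Proof.* Partition the neurons into $p=\lceil n/\lfloor m/k\rfloor\rceil$ groups of size at most $\lfloor m/k\rfloor$. Since $\lfloor m/k\rfloor\ge m/(2k)$ and $m\le n$, we have $k\le p\le3kn/m$.

Run `max_match` on every union of $k$ groups. Each union has at most $m$ neurons. One of them contains the promised match, so that call returns a non-empty match. The number of calls is $\binom pk\le(3en/m)^k\le(9n/m)^k$. ∎

### Theorem 12

*Proof.* Let each layer have $n/2$ neurons, and put $j=k/2<d$. Choose $j$-subsets $A\subseteq\mathcal X$ and $B\subseteq\mathcal Y$ independently and uniformly. Fix a $j$-dimensional subspace $H\subset\mathbb R^d$. Give the neurons of $A\cup B$ independent standard Gaussian vectors in $H$, and all other neurons independent standard Gaussian vectors in $\mathbb R^d$.

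Almost surely, the following three statements hold.

- Any set of at most $d$ vectors from one layer is linearly independent.
- No neuron outside $A\cup B$ lies in the span of fewer than $d$ neurons of the other layer.
- No neuron of $B$ lies in the span of a proper subset of $A$, and conversely.

So the non-empty exact matches are $(A,B)$ and the pairs with at least $d$ neurons on each side.

A call on $(X,Y)$ therefore returns $(X,Y)$ if both sides have at least $d$ neurons. Otherwise it returns the empty match, unless $A\subseteq X$ and $B\subseteq Y$. Call this last event a *hit*. A fixed pair with a side of size below $d$ is a hit with probability at most $(2d/n)^j$.

Fix the algorithm's random choices, and run it with the answers it would receive if there were no hits. This determines at most $q$ calls and one output, all independent of $(A,B)$. The true run is identical unless one of these calls is a hit. The only correct output is $(A,B)$, and a fixed output equals it with probability at most $(2d/n)^j$. A union bound completes the proof. ∎

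### Theorem 13

*Proof.* Rescale all activation vectors to unit length. If $f=f_1+f_2$, where $f_1$ and $f_2$ lie in the spans of disjoint subsets of one layer, then strong linear independence gives
$$|f_1|,|f_2|\le|f|/\sin\theta.\tag{4}$$
Put $\beta=\gamma\sin\theta/k$.

**Running time.** Let $J$ be the set of neurons selected in step 5, and let $\sigma_w$ be the sign of $\langle\rho,\mathbf z_w\rangle$. For independent uniform signs $\xi_w$, the expected value of $|\sum_{w\in J}\xi_w\mathbf z_w|^2$ is $|J|$. So some choice of signs gives a sum of norm at most $\sqrt{|J|}$.

Split this sum according to whether $\xi_w=\sigma_w$, and apply (4) to the two parts. We obtain
$$\beta|J|\le\Big\langle\rho,\sum_{w\in J}\sigma_w\mathbf z_w\Big\rangle\le\frac{2\sqrt{|J|}}{\sin\theta}.$$
Thus $|J|\le Q:=(2k/(\gamma\sin^2\theta))^2$.

Every selected neuron is new, because $\rho$ is orthogonal to those already chosen in its layer. The recursion therefore has depth at most $k-1$ and makes at most $Q^k$ calls, each taking polynomial time.

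**Correctness.** Let $(X^*,Y^*)$ be an $\epsilon$-match of size at most $k$ that contains $v$. Consider a call with $X\subseteq X^*$ and $Y\subseteq Y^*$ that does not halt in step 1. Then $(X,Y)\ne(X^*,Y^*)$, so its size is below $k$ and the call reaches step 3. By symmetry, assume $u\in X$. Then
$$\langle\rho,\mathbf z_u\rangle=\operatorname{dist}(\mathbf z_u,\operatorname{span}\mathbf z_Y)>\epsilon+\gamma.$$
Let $f=\sum_{y\in Y^*}\alpha_y\mathbf z_y$ be the orthogonal projection of $\mathbf z_u$ onto $\operatorname{span}\mathbf z_{Y^*}$. Since $|\mathbf z_u-f|\le\epsilon$, we have $\langle\rho,f\rangle>\gamma$. Since $|f|\le1$, inequality (4) gives $|\alpha_y|\le1/\sin\theta$ for every $y$. Hence some $y\in Y^*$ has $|\langle\rho,\mathbf z_y\rangle|>\beta$, and step 5 selects it.

So one branch of the recursion stays inside $(X^*,Y^*)$ and gains a neuron at each step. Unless the algorithm halts earlier, this branch reaches $(X^*,Y^*)$ and halts there. Every output is an $(\epsilon+\gamma)$-match of size at most $k$ that contains $v$. ∎
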